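# Limit-Preserving Acceleration: Optimal Rates for ADMM-based Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson acceleration and momentum are used to shorten layerwise and ADMM-based training. When the fixed point is not unique, however, an accelerated run need not end at the model that the original algorithm returns. This paper determines how fast that model can be computed. For convex two-block alternating minimization, and for proximal gradient descent in general, we prove that momentum with friction $\alpha$ follows the entire unaccelerated path to relative accuracy $15/\alpha$ while running quadratically faster. With condition number $\kappa$, computing the original limit to accuracy $\varepsilon$ takes $\Theta(\sqrt{\kappa/\varepsilon})$ sweeps when $\varepsilon\ge1/\kappa$, and $\Theta(\kappa\log\frac{2}{\kappa\varepsilon})$ sweeps otherwise. For ADMM with multipliers, no limit-preserving speed-up exists in the worst case, even at constant accuracy. For analytic sweeps, convex or not, with $r$ contracting directions, the optimal error after $N$ sweeps is $\exp(-\Theta(N^{1+1/r}))$. The lower bounds hold for all deterministic black-box methods.

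## 1. Introduction

The Alternating Direction Method of Multipliers (ADMM) and related layerwise methods train a neural network by sweeping through blocks of variables [2, 3]. Each sweep is cheap, but many are needed. Ebrahimi, Batista and Deghat [1] therefore regard a sweep as a map $G$ and apply Anderson acceleration [4] to it, aiming at a nearly quadratic rate.

Treating training as root finding leaves two difficulties. (*i*) The fixed point is not unique. An overparameterized model has a continuum of solutions that make different predictions, and the training algorithm selects one of them. This selection is its implicit bias. (*ii*) Bounds on the residual or the training loss cannot detect whether acceleration has changed the selection. The accelerator does affect the trained model: in [1], raising the memory from 8 to 12 lowers the final test accuracy on Pubmed from 0.787 to 0.658.

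We ask how much training can be accelerated if it must return *the same model*. Our contributions are as follows.

- We prove that momentum with large friction stays uniformly close to the unaccelerated path on every convex composite problem. The bound is independent of the horizon, the dimension and the conditioning (Theorem 1).
- We determine the complexity of computing the unaccelerated limit, up to absolute constants, for all condition numbers and accuracies (Theorem 2).
- We show that ADMM with multipliers admits no limit-preserving acceleration in the worst case, although some other solution can be found quadratically faster (Theorem 3).
- For analytic sweeps, including those of deep networks, we give a variant of Anderson acceleration that converges superlinearly to the original limit. Its rate is optimal, so a nearly quadratic rate is impossible (Theorem 4).

**Table 1.** Sweeps needed on convex problems. The condition numbers $\kappa,\nu$ are defined in Section 4.

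| Sweep | Unaccelerated | Any solution | The same solution |
|---|---|---|---|
| No multiplier, $\varepsilon\ge1/\kappa$ | $O(\kappa\log\frac1\varepsilon)$ | $O(\sqrt\kappa\log\frac1\varepsilon)$ | $\Theta(\sqrt{\kappa/\varepsilon})$ |
| No multiplier, $\varepsilon\le1/\kappa$ | $O(\kappa\log\frac1\varepsilon)$ | $O(\sqrt\kappa\log\frac1\varepsilon)$ | $\Theta(\kappa\log\frac2{\kappa\varepsilon})$ |
| ADMM, small fixed $\varepsilon$ | $O(\nu^2)$ | $O(\nu)$ | $\Theta(\nu^2)$ |

Section 2 reviews earlier work. Section 3 states the problem and the algorithms, and Section 4 gives the results. Section 5 concludes, and the appendices contain the proofs.

## 2. Related Work

**Acceleration towards any solution:** Restarted momentum [5] and restarted Halpern iteration, through the residual bound of [6], give the third column of Table 1. Halpern acceleration of linearized ADMM is minimax optimal for the KKT residual among linear-span methods [7]. Adaptive Anderson methods can converge superlinearly [8], and fixed memory is studied in [9]. These guarantees do not identify the solution reached.

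**Implicit bias of momentum:** Momentum preserves the limit for least squares [10] but changes it for diagonal linear networks [11]. On bounded time intervals, momentum with small steps approaches a rescaled gradient flow [12]. The large-friction limit of the continuous dynamics is studied in [13]. On the other hand, Nesterov's method can amplify perturbations exponentially on smooth convex functions [14]. We know of no earlier comparison that is uniform in time at the full step size on general convex problems, and of no matching lower bound.

**Error estimates and lower bounds:** Lemma 3 uses the a posteriori principle that Nochetto, Savaré and Verdi [15] developed for the implicit Euler scheme. Solving their implicit steps with an accelerated inner loop is another natural route to upper bounds, at the cost of logarithmic factors. Lemma 1 is a refined descent inequality of the kind used in [16]. Lemma 4 is the standard resisting oracle [17, 18], and the staggered maxima in Appendix C adapt a device of [19].

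**Sequence transformations:** Shanks' transformation accelerates sums of geometric sequences [20, 21] and is closely related to Anderson acceleration [22]. Algorithm 2 combines its Hankel structure with control of the coefficients, as in [23].

## 3. The Limit-Preserving Algorithms

**Table 2.** Notation.

| Notation | Description |
|---|---|
| $G$, $X^*$ | One sweep, and its set of fixed points |
| $u_n=G^n(u_0)$ | The unaccelerated iterates |
| $u(t)$ | Their piecewise linear interpolation, with $u(n)=u_n$ |
| $\Pi(u_0)=\lim u_n$ | The model returned by unaccelerated training |
| $R$ | The distance from $u_0$ to $X^*$ |

### 3.1. Problem formulation

We consider two convex models of a sweep.

**Problem 1.** For a convex loss $\mathcal L$, a convex regularizer $\Omega$ and features $a$,
$$\min_{W,z}\ \mathcal L(z)+\Omega(W)+\tfrac\rho2\|z-Wa\|^2 .$$

This is the output-layer part of the penalized problem in [1], whose updates contain no multiplier step. A sweep minimizes over $z$ and then minimizes a quadratic model in $W$ with curvature $\theta\ge\rho\|a\|^2$. It has the form
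$$G(y)=\operatorname{prox}_g\big(y-\nabla f(y)\big),\tag{1}$$
where $g=\Omega/\theta$ and $f(W)=\theta^{-1}\min_z\{\mathcal L(z)+\frac\rho2\|z-Wa\|^2\}$. Gradient descent and alternating projections also have this form.

**Problem 2.** For closed proper convex functions $g_1,g_2$,
$$\min_{x,y}\ g_1(x)+g_2(y)\quad\text{s.t.}\quad x=y .$$

Written in one variable, ADMM with unit penalty is the map [24]
$$G=\tfrac12\big(I+(2\operatorname{prox}_{g_2}-I)(2\operatorname{prox}_{g_1}-I)\big).\tag{2}$$

For these and other sweeps, the task is the following.

**Problem 3.** Given $u_0$, find $\hat x$ with $\|\hat x-\Pi(u_0)\|\le\varepsilon R$.

A *method* is any deterministic procedure that evaluates $G$ at points of its choice. Each evaluation counts as one sweep, and memory and arithmetic are unlimited. This covers Anderson acceleration with any memory, regularization or restart rule.

### 3.2. Momentum with large friction

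> **Algorithm 1** (integer parameter $\alpha\ge20$)
> 1. Run $\alpha$ plain sweeps. Set $x_0=u_\alpha$ and $v_0=u_\alpha-u_{\alpha-1}$.
> 2. For $k=1,2,\dots$, with $S_k=2+k/\alpha$, set
> $$x_k=G\big(x_{k-1}+(S_k-1)v_{k-1}\big),\qquad v_k=(x_k-x_{k-1})/S_k .$$
> 3. Return the piecewise linear curve with $x(t_k)=x_k$, where $t_k=S_1+\dots+S_k=2k+\frac{k(k+1)}{2\alpha}$.

For $k\ge2$ the momentum coefficient is $(k+\alpha)/(k+2\alpha-1)$. The iteration is thus Nesterov's method [25] with the friction parameter of [26, 27]. What is new is its guarantee.

### 3.3. Stacked Anderson acceleration

Anderson acceleration makes one combination of residuals small, which drives it towards some fixed point. We make the same combination small in $m$ consecutive windows, which ties it to the original orbit.

> **Algorithm 2** (budget $3m$)
> 1. Compute $u_0,\dots,u_{3m}$.
> 2. Subject to $\sum_{j=0}^m c_j=1$ and $\sum_{j=0}^m|c_j|\le m^m$, minimize
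> $$\sum_{i=0}^{m-1}\Big\|\sum_{j=0}^m c_j\,(u_{m+i+j+1}-u_{m+i+j})\Big\|^2 .$$
> 3. Return $\hat x_m=\sum_{j=0}^m c_ju_{m+j}$.

## 4. Convergence Analysis

### 4.1. Sweeps without multipliers

**Assumption 1.** $G$ is given by (1), where $f$ is convex with 1-Lipschitz gradient, $g$ is closed, proper and convex, and $F=f+g$ attains its minimum $F^*$.

It is standard that $G$ is then nonexpansive and that $u_n$ converges to a minimizer. Hence $\Pi$ is nonexpansive and $\|u-\Pi(u)\|\le2\operatorname{dist}(u,X^*)$.

**Lemma 1.** *Let $x=G(y)$, $h=x-y$ and $s=\nabla f(x)-\nabla f(y)-h$. Then $s\in\partial F(x)$ and $\|G(x)-x\|\le\|s\|\le\|h\|$. Moreover, for all $u$,*
$$m(u):=F(x)+\tfrac12\|s\|^2-\tfrac12\|h\|^2-\langle h,u-x\rangle\le F(u).$$

A *state* consists of a point $x$, a subgradient $s\in\partial F(x)$, and an affine function $\ell\le F$ whose gradient is denoted by $-v$. Its *defect* is $e=F(x)-\ell(x)\ge0$.

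A *step of length* $S\ge1$ from a state $(x',s',\ell')$ applies Lemma 1 at $y=x'+(S-1)v'$ and sets $\ell=(1-1/S)\ell'+m/S$. Then $x-x'=Sv$. We write $b=F(x')-m(x')\ge0$ and $\Delta=F(x')-F(x)$. A plain sweep is a step of length 1, and Algorithm 1 takes steps of length $S_k$.

**Lemma 2 (Decrease of the defect).** *Every step satisfies*
$$2\Delta=2b+\|s\|^2+S^2\|v\|^2-(S-1)^2\|v'\|^2\tag{3}$$
*and*
$$S(S-1)e+\tfrac{S^2}2\|s\|^2+\tfrac{S^2(S-1)^2}2\|v\|^2+b\ \le\ (S-1)^2e'+\tfrac{S^2}2\|s'\|^2+\tfrac{S^2(S-1)^2}2\|v'\|^2.\tag{4}$$

Inequality (4) is the central estimate. It bounds the accumulated defect by squared velocities, and no objective gap appears in it.

**Lemma 3 (Comparison).** *Let two sequences of steps start at the same point. Let $Y$ and $Z$ be the curves that traverse each step of length $S$ in time $S$ at constant velocity. Then $\sup_t\|Y(t)-Z(t)\|^2$ is at most the sum of $Se+(S-1)e'+b$ over all steps of both sequences.*

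**Theorem 1 (Momentum follows the whole path).** *Under Assumption 1, Algorithm 1 satisfies*
$$\|x(t)-u(\alpha+t)\|\le\frac{15R}{\alpha}\qquad\text{for all }t\ge0 .$$

The first $T$ iterates of training are therefore all reproduced within $\varepsilon R$ by $O(\min\{T,\sqrt{T/\varepsilon}\})$ sweeps. Every limit point of Algorithm 1 lies within $15R/\alpha$ of $\Pi(u_0)$.

The lower bounds use the next lemma. For a matrix $U$ with orthonormal columns, put $G_U(x)=x+U\big(G(U^\top x)-U^\top x\big)$. This is the sweep obtained by composing all the functions in (1) or (2) with $U^\top$.

**Lemma 4 (Hidden coordinates).** *Let $G:\mathbb R^n\to\mathbb R^n$ and $u_0\in\mathbb R^n$. For every method using $N$ sweeps there is such a $U\in\mathbb R^{(n+N+1)\times n}$ with the following property. When the method is run on $G_U$ from $Uu_0$, and $x$ is any query or the output, the support of $U^\top x$ lies in the union of the supports of $u_0$ and of $G(U^\top x')$ over the earlier queries $x'$.*

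**Assumption 2.** $F(x)-F^*\ge\operatorname{dist}(x,X^*)^2/(2\kappa)$ for all $x$.

**Theorem 2 (Optimal complexity).** *There is an absolute $\varepsilon_0>0$ such that the following holds for $\kappa\ge17$ and $0<\varepsilon\le\varepsilon_0$. Under Assumptions 1 and 2, the least number of sweeps that solves Problem 3 for all instances in all dimensions is, up to absolute constant factors,*
$$\sqrt{\kappa/\varepsilon}\quad\text{if }\varepsilon\ge1/\kappa,\qquad\qquad\kappa\log\frac2{\kappa\varepsilon}\quad\text{if }\varepsilon\le1/\kappa .$$
*The same is true for gradient descent alone, that is, for $g=0$.*

Restarts of Algorithm 1 attain this bound, so extra memory gains only a constant factor. For $\varepsilon\le\kappa^{-2}$, even the unaccelerated iteration is optimal up to a constant factor.

### 4.2. ADMM with multipliers

**Assumption 3.** $G$ is given by (2), $X^*\neq\emptyset$, and $\operatorname{dist}(u,X^*)\le\nu\|u-G(u)\|$ for all $u$.

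Since $G$ is firmly nonexpansive, each sweep multiplies $\operatorname{dist}(u,X^*)^2$ by at most $1-\nu^{-2}$. Plain ADMM thus solves Problem 3 in $O(\nu^2\log\frac1\varepsilon)$ sweeps.

**Theorem 3 (No speed-up).** *There are absolute constants $c,\varepsilon_1>0$ such that, for all large $\nu$, solving Problem 3 with $\varepsilon=\varepsilon_1$ under Assumption 3 requires $c\nu^2$ sweeps in the worst case. This holds even when $g_1$ and $g_2$ are indicator functions of polyhedra.*

### 4.3. Analytic sweeps

**Assumption 4.** The iterates $u_n$ converge R-linearly, and $G$ is real analytic near $\Pi(u_0)$. Its Jacobian there has exactly $r\ge1$ eigenvalues in the open unit disc, counted with multiplicity.

Convexity is not required, and the number of blocks and layers is arbitrary. With analytic activations and losses, a sweep built from fixed-step gradient updates, proximal updates of analytic convex functions and multiplier updates is analytic. ReLU and clipping are also allowed if none is evaluated at a breakpoint in the limit.

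**Theorem 4 (Optimal superlinear rate).**

*(a) Under Assumption 4, there is $c>0$, depending on $G$ and $u_0$, such that Algorithm 2 satisfies $\|\hat x_m-\Pi(u_0)\|\le\exp(-c\,m^{1+1/r})$ for all large $m$.*

*(b) For each $r\ge1$ there is $C_r$ with the following property. For every method that gives an estimate after each sweep, there are an entire map $G$ on $\mathbb R^{r+1}$ and a point $u_0$ satisfying Assumption 4 for which the error after $N$ sweeps exceeds $\exp(-C_rN^{1+1/r})$ infinitely often.*

Convergence of order $p>1$ would give errors of size $\exp(-cp^N)$. By (b), no method attains any such order on this class while preserving the limit.

## 5. Conclusion

Computing the model that a training algorithm selects is harder than finding a fixed point of that algorithm. We determined the cost in three settings. For convex sweeps without multipliers, momentum with large friction is optimal. For ADMM, the plain iteration is already optimal at constant accuracy. For analytic sweeps, stacked Anderson acceleration is optimal, and its rate is superlinear but far from quadratic.

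The lower bounds concern deterministic black-box methods in the worst case, and do not assert that a particular network is hard. Theorem 4(a) is asymptotic and assumes exact arithmetic. Randomized methods, and a nonconvex version of Theorem 1, remain open.

## Appendix A. Proofs of Lemmas 1–4

**Lemma 1.** The proximal step gives $\xi:=-\nabla f(y)-h\in\partial g(x)$, so $s=\nabla f(x)+\xi\in\partial F(x)$. Since $x=\operatorname{prox}_g(x+\xi)$ and $\operatorname{prox}_g$ is nonexpansive, $\|G(x)-x\|\le\|s\|$.

Adding the tangent of $f$ at $y$ to the tangent of $g$ at $x$ gives
$$F(u)\ge F(x)-D-\langle h,u-x\rangle,\qquad D=f(x)-f(y)-\langle\nabla f(y),h\rangle\ge0 .$$
Smooth convexity gives $f(y)\ge f(x)-\langle\nabla f(x),h\rangle+\frac12\|s+h\|^2$. Therefore
$$0\le D\le\langle s+h,h\rangle-\tfrac12\|s+h\|^2=\tfrac12\|h\|^2-\tfrac12\|s\|^2 ,$$
which proves the remaining claims. ∎

**Lemma 2.** By definition, $b=\Delta-\frac12\|s\|^2+\frac12\|h\|^2-S\langle h,v\rangle$. Completing the square and using $h-Sv=-(S-1)v'$ gives (3).

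The subgradient $s'$ gives
$$\Delta\le-S\langle s',v\rangle\le\tfrac S2\big(\|s'\|^2+\|v\|^2\big).$$
Evaluating $F-\ell$ at $x'$ and at $x$ gives
$$\Delta=S\|v\|^2+(1-1/S)e'+b/S-e .$$
Multiply (3) by $S^2/2$ and write $S^2\Delta=S\Delta+S(S-1)\Delta$. Use the first relation for $S\Delta$ and the second for $S(S-1)\Delta$. Since $\frac12+(S-1)-\frac12S^2=-\frac12(S-1)^2$, the result is (4) with the larger term $(S^2-S+1)b$ in place of $b$. ∎

**Lemma 3.** At almost every time, $-\dot Y$ and $-\dot Z$ are the gradients of the affine minorants $\ell_Y$ and $\ell_Z$ produced by the current steps. Hence
$$\tfrac{d}{dt}\tfrac12\|Y-Z\|^2=\ell_Y(Z)-\ell_Y(Y)+\ell_Z(Y)-\ell_Z(Z)\le(F-\ell_Y)(Y)+(F-\ell_Z)(Z).$$
Along a step, $F-\ell$ is nonnegative and convex, with end values $(1-1/S)e'+b/S$ and $e$. Its time integral is therefore at most $\frac12\big((S-1)e'+b+Se\big)$. ∎

**Lemma 4.** First fix the columns of $U$ indexed by the support of $u_0$. When $x$ is queried, require all unfixed columns to be orthogonal to $x$. This determines $U^\top x$. Next fix the columns in the support of $G(U^\top x)$ that are still unfixed, respecting all requirements so far. This determines the answer. Finally, require the remaining columns to be orthogonal to the output. There are at most $N+1$ requirements, so dimension $n+N+1$ suffices. ∎

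## Appendix B. Proof of Theorem 1

Put $a=1/\alpha\le1/20$, and let $x^*$ be the minimizer nearest to $u_0$.

**The plain sweeps.** Lemma 1 at $u=x^*$ and at $u=u_{n-1}$ gives
$$F(u_n)-F^*\le\tfrac12\|u_{n-1}-x^*\|^2-\tfrac12\|u_n-x^*\|^2,\qquad F(u_{n-1})-F(u_n)\ge\tfrac12\|u_n-u_{n-1}\|^2.\tag{5}$$
Thus $\sum_{n\ge1}(F(u_n)-F^*)\le R^2/2$. The increments $\|u_n-u_{n-1}\|$ are nonincreasing, so $F(u_n)-F^*\ge\frac12(\alpha-n)\|v_0\|^2$ for $1\le n\le\alpha$. Consequently the state at $x_0=u_\alpha$ satisfies
$$\|x_0-x^*\|\le R,\quad F(x_0)-F^*\le\tfrac12aR^2,\quad\|s_0\|\le\|v_0\|\le2aR,\quad e_0=\tfrac12\big(\|v_0\|^2-\|s_0\|^2\big).$$

In each later plain sweep, both $e$ and $b$ are at most $\frac12(\|s'\|^2-\|s\|^2)$, by Lemma 1 and (4) respectively. The plain sweeps therefore contribute at most $\|s_0\|^2\le4a^2R^2$ to the sum in Lemma 3.

**The accelerated steps.** Set $S_0=2$. For $\sigma=S_{k-1}\ge2$ and $S=S_k=\sigma+a$, we have $S(S-1)\le\sigma(\sigma-0.9)$ and
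$$\begin{aligned}\sigma(\sigma-1)-(S-1)^2&\ge0.4\,\sigma,&\qquad S^2-\sigma^2&\le2.025\,a\sigma\le2a\sigma^2,\\ S^2(S-1)^2-\sigma^2(\sigma-1)^2&\le4a\sigma^3,&\qquad\sigma^4-S^2(S-1)^2&\ge\sigma^3.\end{aligned}\tag{6}$$
Fix $K\ge1$ and define
$$W_k=S_k(S_k-1)e_k+\tfrac12S_k^2\|s_k\|^2+\tfrac12S_k^2(S_k-1)^2\|v_k\|^2,\qquad Q_k=S_k^2\|s_k\|^2+2S_k^3\|v_k\|^2,$$
$$E=\sum_{k=0}^KS_ke_k,\qquad B=\sum_{k=1}^Kb_k,\qquad Q=\sum_{k=0}^{K-1}Q_k .$$
By (4) and (6),
$$W_k+b_k+0.4\,S_{k-1}e_{k-1}\le W_{k-1}+aQ_{k-1}.$$
We have $W_0\le4\|v_0\|^2\le16a^2R^2$ and $W_K\ge S_Ke_K$. Summing gives
$$0.4E+B\le16a^2R^2+aQ.\tag{7}$$

It remains to bound $Q$. Since $\ell_k(x^*)\le F^*$,
$$\tfrac12\|x_k-x^*\|^2-\tfrac12\|x_{k-1}-x^*\|^2\le S_k\langle v_k,x_k-x^*\rangle\le S_k\big(F^*-F(x_k)+e_k\big).$$
Hence $\sum_{k=1}^KS_k(F(x_k)-F^*)\le R^2/2+E$. Summation by parts now gives
$$\sum_{k=1}^KS_k^2\Delta_k\le\tfrac12S_1^2aR^2+2.025\,a\big(\tfrac12R^2+E\big)\le3.2\,aR^2+2.025\,aE .$$
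Multiply (3) by $S_k^2$, drop $b_k$ and sum. The last inequality in (6) yields
$$2\sum_{k=1}^KS_k^2\Delta_k\ge\sum_{k=1}^KS_k^2\|s_k\|^2+\sum_{k=0}^{K-1}S_k^3\|v_k\|^2-16\|v_0\|^2\ge\tfrac12Q-18\|v_0\|^2 .$$
Since $36\|v_0\|^2\le7.2\,aR^2$, we obtain $Q\le20aR^2+9aE$.

Substituting in (7) gives $E/3+B\le36a^2R^2$. The first $K$ accelerated steps thus contribute at most $2E+B\le216a^2R^2$ to the sum in Lemma 3, for every $K$. The total is at most $220a^2R^2\le(15aR)^2$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Upper bound

By (5) and Assumption 2, a plain sweep divides $\operatorname{dist}(\cdot,X^*)^2$ by at least $1+1/\kappa$. Hence $T=\lceil6\kappa\rceil$ sweeps divide the distance by at least 8.

Start Algorithm 1 with $\alpha\ge120$ from a point $z$ at distance $d$ from $X^*$, and let $z^+=x(T)$. This costs $O(\alpha+\sqrt{\alpha\kappa})$ sweeps. By Theorem 1 and the nonexpansiveness of $\Pi$,
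$$\operatorname{dist}(z^+,X^*)\le d/4,\qquad\|\Pi(z^+)-\Pi(z)\|\le15d/\alpha .$$

Suppose $1/\kappa\le\varepsilon\le1/4$. Perform these stages for $0\le j<\lceil\log_4(4/\varepsilon)\rceil$, with $\alpha_j=\lceil120\cdot2^{-j}/\varepsilon\rceil\ge120$. The limit moves by at most $\sum_j15\cdot4^{-j}R/\alpha_j\le\varepsilon R/4$. The final point is within $\varepsilon R/2$ of its own limit. The total cost is $O(1/\varepsilon+\sqrt{\kappa/\varepsilon})=O(\sqrt{\kappa/\varepsilon})$.

If $\varepsilon<1/\kappa$, first run $\lceil2\kappa\log_2\frac1{\kappa\varepsilon}\rceil$ plain sweeps. They keep the limit and reduce the distance to at most $\kappa\varepsilon R$. Then apply the previous case with accuracy $1/\kappa$, at cost $O(\kappa)$.

### C.2. Lower bound

The hard instance has one slow variable $\tau$ that acts as a clock. As $\tau$ decreases, the iteration displaces successive groups of hidden variables, and the displacements persist in the limit.

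**Construction.** Let $\kappa\ge16$ and $N\ge4\sqrt\kappa$. Put
$$K=\max\{1,\lfloor\kappa/N\rfloor\},\qquad\omega=\frac{8K^2}\kappa\le\frac12,\qquad J=\lceil2N/K\rceil,\qquad\gamma=\frac\omega2\sqrt{\frac\kappa K}.$$
For $1\le j\le J$ and $1\le i\le K$, put
$$c_j=e^{-3\omega j},\qquad\sigma_j=\frac{c_j}\kappa,\qquad B_j=\frac{\omega^2c_j^2}{2\kappa},\qquad B_{ji}=\Big(1-\frac i{2K}\Big)B_j .$$
Then $\gamma^2\sigma_j^2=B_j/(2K)$.

Let $\psi(\tau)=\max\{\tau,0\}^2/(2\kappa)$, and let $L_j(\tau)=\sigma_j(\tau-c_j/2)$ be its tangent at $c_j$. On $\mathbb R\times\mathbb R^{JK}$ define the convex function
$$\varphi(\tau,w)=\max\Big\{\psi(\tau),\ \max_{j,i}\psi(\tau+\gamma w_{ji}),\ \max_{j,i}\big[L_j(\tau+\gamma w_{ji})+B_{ji}\big]\Big\}.$$
We call the affine pieces *caps*. Take $G=\operatorname{prox}_\varphi$ and $u_0=(1,0)$.

Let $q=\tau+\gamma\max\{0,\max w_{ji}\}$. Then $\varphi\ge\psi(q)$, and $\varphi=0$ exactly when $q\le0$. Lowering $\tau$ shows that $\operatorname{dist}((\tau,w),X^*)\le\max\{q,0\}$. Hence Assumption 2 holds with $f=0$ and $g=\varphi$, and $R=1$.

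The same $G$ is gradient descent on the Moreau envelope of $\varphi$, which satisfies Assumption 2 with constant $\kappa+1$. This covers the case $g=0$.

**One sweep.** Let $(\tau',w')=G(\tau,w)$. The difference $(\tau,w)-(\tau',w')$ is a convex combination of the gradients of the pieces active at $(\tau',w')$. These gradients have nonnegative entries. If $w_{ji}\le0$, two facts follow.

1. We have $w'_{ji}=w_{ji}-\lambda_{ji}\gamma\sigma_j$, where $\lambda_{ji}\in[0,1]$ is the weight of cap $(j,i)$. Indeed, a nonzero contribution from the piece $\psi(\tau+\gamma w_{ji})$ would give $w'_{ji}<0$ and $0<\psi(\tau'+\gamma w'_{ji})<\psi(\tau')$, so that piece would be inactive.
2. Cap $(j,i)$ is below $\psi(\tau')$ unless $\tau'\in I_j:=[(1-\omega)c_j,(1+\omega)c_j]$. This holds because $\psi-L_j$ equals $(\tau-c_j)^2/(2\kappa)$ for $\tau\ge0$ and exceeds $B_j$ for $\tau<0$.

The intervals $I_j$ are disjoint and lie in $(0,1)$.

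**A sweep reveals at most one coordinate.** Suppose two zero entries of $w$ become nonzero. Both caps are active, so by Fact 2 their indices are $(j,i)$ and $(j,i')$ with the same $j$, say $i<i'$. By Fact 1, the value of the first cap is at least
$$L_j(\tau')+B_{ji}-\gamma^2\sigma_j^2\ge L_j(\tau')+B_{ji'} .$$
This exceeds the value of the second cap, because $w'_{ji'}<0$. So the second cap is inactive, a contradiction.

**The plain iteration displaces every coordinate.** Along the plain iteration $w\le0$. If $\tau_n\le0$, all active gradients vanish and $\tau_{n-1}=\tau_n$. Hence $\tau_n>0$ for all $n$, and $\tau_n\to0$ because the limit is a minimizer.

By Fact 2, every active slope in $\tau$ is at most $2\tau_n/\kappa$, so $\log\tau_n$ falls by at most $2/\kappa$ per sweep. The interval $|\tau-c_j|\le\omega c_j/2$ has logarithmic length at least $\omega$. It therefore contains at least $\omega\kappa/2=4K^2$ iterates.

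Define the heights $H_{ji}=B_{ji}+\gamma\sigma_jw_{ji}$, which are nonincreasing. They remain nonnegative, because a height changes only when its cap is active, and then $L_j+H_{ji}\ge\psi\ge L_j$.

Suppose some $H_{ji}$ has a limit above $B_j/4$. At each of the $4K^2$ iterates just found, that cap exceeds $\psi$, so only caps of group $j$ are active. Each of these sweeps lowers $\sum_iH_{ji}$ by $B_j/(2K)$. The total decrease is at least $2KB_j$, which exceeds the initial sum. This is impossible.

Since $B_{ji}\ge B_j/2$, the limit therefore satisfies
$$(w^\infty_{ji})^2\ge\frac{(B_j/4)^2}{\gamma^2\sigma_j^2}=\frac{4K^5c_j^2}{\kappa^3}\qquad\text{for all }j,i.$$

**Conclusion.** Apply Lemma 4. After $N$ sweeps, the output vanishes in at least $JK-N\ge N$ of the $w$-coordinates. Also $c_J\ge e^{-3/2}e^{-48NK/\kappa}$, $K\ge\frac12\max\{1,\kappa/N\}$ and $NK/\kappa\le1+N/\kappa$. The error is thus at least
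$$2c_J\sqrt{NK^5/\kappa^3}\ \ge\ c\max\Big\{\frac\kappa{N^2},\frac1\kappa\Big\}e^{-48N/\kappa}\tag{8}$$
for an absolute $c>0$.

At $N=\lceil4\sqrt\kappa\rceil$ the right side exceeds an absolute constant. For small $\varepsilon_0$, a successful method therefore uses $N>4\sqrt\kappa$ sweeps, and (8) applies to it. If $N\le\kappa$, then (8) gives $N\gtrsim\sqrt{\kappa/\varepsilon}$. If $N>\kappa$, it gives $N\gtrsim\kappa\max\{1,\log\frac c{\kappa\varepsilon}\}$.

Either alternative implies the theorem, because $\sqrt{\kappa/\varepsilon}\le\kappa$ for $\varepsilon\ge1/\kappa$, and $\sqrt{\kappa/\varepsilon}\gtrsim\kappa\log\frac2{\kappa\varepsilon}$ for $\varepsilon\le1/\kappa$. ∎

## Appendix D. Proof of Theorem 3

We build a linear ADMM iteration that carries a wave across order $\nu^2$ coordinates. One inequality constraint then records its arrival.

**The linear iteration.** Let $p=\lfloor\nu/6\rfloor$, $n=p^2$ and $\beta=\sqrt{1-p^{-2}}$. Consider real vectors indexed by the sites $|j|\le5n$, with cyclic shift $\mathsf S$. In the space of triples of such vectors, define
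$$A=\{(x,0,0)\},\qquad B=\Big\{\Big(\tfrac\beta2(x+\mathsf Sx),\ \tfrac\beta2(x-\mathsf Sx),\ \tfrac1px\Big)\Big\}.$$
The parametrization of $B$ is an isometry, so the projection $P_B$ enlarges supports by at most one site in each direction. Put $G_0=\frac12\big(I+(2P_B-I)(2P_A-I)\big)$.

At Fourier frequency $\theta\in[-\pi,\pi]$, the subspaces $A$ and $B$ are lines at an angle $\phi$, where $\cos\phi=\beta\cos(\theta/2)$. On their span, $G_0$ is $\cos\phi$ times a rotation by $\phi$. On the orthogonal complement it is the identity. Since $|1-e^{i\phi}\cos\phi|=\sin\phi\ge1/p$,
$$\operatorname{dist}(z,A^\perp\cap B^\perp)\le p\,\|z-G_0z\|.\tag{9}$$

**The wave travels far.** Let $z_0=(x_0,0,0)$, where $x_0$ equals $p^{-1/2}$ at the sites $0,\dots,p-1$ and vanishes elsewhere. Write $\hat x_0(\theta)=\sum_j(x_0)_je^{ij\theta}$. The entries of $P_AG_0^nz_0$ are the coefficients $T_j$ of
$$T(\theta)=\hat x_0(\theta)M(\theta),\qquad M=\cos^n\!\phi\,\cos n\phi .$$
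The function $M$ is a polynomial of degree $n$ in $\cos^2\phi=\beta^2(1+\cos\theta)/2$. Hence $T$ is a trigonometric polynomial of degree at most $2n$. Moreover,
$$M'=-n\,\phi'\cos^{n-1}\!\phi\,\sin\big((n+1)\phi\big).$$

On $[1/p,2/p]$ we have, with absolute constants,
$$\sin\phi\asymp\frac1p,\qquad\phi'=\frac{\beta\sin(\theta/2)}{2\sin\phi}\asymp1,\qquad\cos^{n-1}\phi\asymp1,\qquad|\hat x_0|\asymp\sqrt p .$$
There $(n+1)\phi$ traverses an interval of length $\asymp p$, so the mean of $\sin^2((n+1)\phi)$ is bounded below. In normalized $L^2$ this gives $\|\hat x_0M'\|\gtrsim n$, whereas $\|\hat x_0'M\|\le p$. For large $p$, Parseval's identity therefore gives $\sum j^2T_j^2\ge c_1^2n^2$ with an absolute $c_1>0$.

Let $2\delta$ be the norm of the part of $P_AG_0^nz_0$ on the sites $|j|>c_1n/2$. Since $\sum T_j^2\le1$, we have $c_1^2\le c_1^2/4+16\delta^2$, so $\delta\ge c_1/6$. Let $e\in A$ be that part normalized to unit length. Then $\langle G_0^nz_0,e\rangle=2\delta$.

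**The detector.** Add a scalar coordinate $v$. Let $g_1$ and $g_2$ be the indicator functions of
$$\{(z,v):z\in A,\ \langle z,e\rangle+v\le\delta\}\qquad\text{and}\qquad B\times\mathbb R .$$
The first projection is $(P_Az,v)-\lambda(e,1)$, where $\lambda=\frac12\max\{0,\langle z,e\rangle+v-\delta\}$. Hence
$$G(z,v)=\big(G_0z-\lambda(2P_B-I)e,\ v-\lambda\big),\qquad X^*=(A^\perp\cap B^\perp)\times(-\infty,\delta].$$

Let $\varrho=\|(z,v)-G(z,v)\|$. Then $\lambda\le\varrho$ and $\|z-G_0z\|\le2\varrho$. By (9), both $\operatorname{dist}(z,A^\perp\cap B^\perp)$ and $|\langle z,e\rangle|$ are at most $2p\varrho$. Thus $v-\delta\le(2+2p)\varrho$, and Assumption 3 holds because $4p+2\le\nu$.

Start at $(z_0,0)$, so that $R=1$. The limit has last coordinate $-V$, where $V=\sum_k\lambda_k$. Since $\|z_n-G_0^nz_0\|\le V$ and $v_n\ge-V$,
$$2V\ge2\lambda_n\ge(2\delta-V)-V-\delta .$$
Therefore $V\ge\delta/4\ge c_1/24$.

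Finally, apply Lemma 4 with $N\le c_1n/4$ and $p$ large. By induction, each query has $v=0$ and is supported on the sites $|j|\le p+N\le c_1n/2$, so it has $\lambda=0$. The output then also has $v=0$, and its error is at least $c_1/24$. ∎

## Appendix E. Proof of Theorem 4

### E.1. Upper bound

**Reduction to $r$ variables.** Move the limit to the origin. Choose $q<1$ larger than the moduli of the $r$ contracting eigenvalues and such that $u_n=O(q^n)$. Let $P$ be the spectral projection for these eigenvalues.

We use Irwin's construction of the stable manifold [28]. On sequences with norm $\sup_nq^{-n}\|y_n\|$, the map
$$(y_n)\mapsto\big(Py_0,\ (y_{n+1}-G(y_n))_n\big)$$
is analytic near 0. Its derivative at 0 is invertible: solve the linear recursion forward on the range of $P$ and backward on its kernel. The analytic inverse function theorem gives an analytic $\Psi$, with $\Psi(0)=0$ and $P\Psi(\xi)=\xi$, such that $y_0=\Psi(Py_0)$ for every orbit of small norm.

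All sufficiently late tails of $(u_n)$ have small norm. For such $n$, the points $\xi_n=Pu_n$ satisfy
$$u_n=\Psi(\xi_n),\qquad\xi_{n+1}=H(\xi_n),\qquad H=P\circ G\circ\Psi .$$
The eigenvalues of $DH(0)$ are the $r$ contracting ones. We can therefore choose a norm on $\mathbb C^r$ and a ball of radius $\varrho$ on which $\Psi$ and $H$ are bounded and holomorphic, with $\|H(\xi)\|\le q\|\xi\|$. Then $\|\xi_n\|\le\varrho q^{n-n_0}$ for some $n_0$ and all $n\ge n_0$.

**An approximate recurrence.** Let $d=\lfloor m^{1/r}\rfloor$. Composition with $H$ acts linearly on power series without constant term, taken modulo terms of degree at least $d$. This space has dimension less than $d^r\le m$. The action is block triangular by degree. Its eigenvalues are products of eigenvalues of $DH(0)$, so they have modulus at most $q$.

Let $\sum_{j=0}^mp_jz^j$ be its characteristic polynomial, padded with zero coefficients and scaled so that $\sum p_j=1$. The $p_j$ are real, and $\sum|p_j|\le\Lambda^m$ with $\Lambda=2/(1-q)$.

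By the Cayley–Hamilton theorem, $\sum_jp_j\,\Psi\circ H^j$ vanishes to order $d$ at 0. It is bounded by $C\Lambda^m$ on the ball. For $n\ge m\ge n_0$, the Schwarz lemma gives
$$\Big\|\sum_jp_ju_{n+j}\Big\|\le\eta:=C\Lambda^mq^{(m-n_0)d}.\tag{10}$$

**The error.** For $m\ge\Lambda$, the vector $(p_j)$ is feasible in Algorithm 2, with objective at most $4m\eta^2$. Let $(c_j)$ be optimal, and put $z_i=\sum_jc_ju_{m+i+j}$ for $0\le i\le m$. Optimality gives $\|z_i-z_0\|\le2m\eta$. By (10), $\|\sum_ip_iz_i\|\le m^m\eta$. Hence
$$\|\hat x_m\|=\Big\|\sum_ip_iz_i-\sum_ip_i(z_i-z_0)\Big\|\le(m^m+2m\Lambda^m)\,\eta .$$
Since $m\log m=o(m^{1+1/r})$, this proves (a).

### E.2. Lower bound

Let $\pi_1,\dots,\pi_r$ be distinct primes, and put $A=\operatorname{diag}(1/\pi_i)$. For a real entire function $\zeta$ with $\zeta(0)=0$, define
$$G_\zeta(\xi,v)=(A\xi,\ v+\zeta(\xi)),\qquad u_0=(\mathbf 1,0).$$
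Assumption 4 holds. The limit is $(0,I(\zeta))$, where $I(\zeta)=\sum_{n\ge0}\zeta(A^n\mathbf 1)$. With $\|\zeta\|_t=\sum_\beta|\zeta_\beta|t^{|\beta|}$, we have $|I(\zeta)|\le2\|\zeta\|_1$.

**An invisible perturbation.** Given $N$ points of $\mathbb R^r$, let $D=\lceil(N+1)^{1/r}\rceil$ and $M=D^r>N$. Some real polynomial $P=\sum_{\beta\in\{1,\dots,D\}^r}P_\beta\xi^\beta$ with $\|P\|_1=1$ vanishes at all these points.

We have $P(A^n\mathbf 1)=\sum_\beta P_\beta\mu_\beta^n$, where $\mu_\beta=\prod_i\pi_i^{-\beta_i}$. The $\mu_\beta$ are distinct multiples of $Q^{-D}$ in $(0,1)$, with $Q=\prod_i\pi_i$. Their Lagrange polynomials therefore have coefficient vectors of $\ell_1$-norm at most $(2Q^D)^M$. It follows that
$$|P_\beta|\le(2Q^D)^M\max_{n<M}|P(A^n\mathbf 1)|.$$
Some $|P_\beta|$ is at least $1/M$, and $MD=O(N^{1+1/r})$. Hence
$$I(P^2)\ge\exp(-CN^{1+1/r}),\tag{11}$$
where $C$ depends only on $r$.

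**A single hard map.** Start with $\zeta_0=0$. At stage $k$, run the method for $N_k>N_{k-1}$ sweeps on $G_{\zeta_{k-1}}$. Let $P_k$ be the polynomial above for the $\xi$-parts of its queries, and put $\chi_k=\exp(-N_k^{1+1/r})P_k^2$. Since $\|P_k^2\|_k\le k^{2rD}$, we can choose $N_k$ so large that
$$\|\chi_k\|_k\le2^{-k-3}\min\{1,I(\chi_1),\dots,I(\chi_{k-1})\}.$$

The functions $\zeta_{k-1}$ and $\zeta_{k-1}+\chi_k$ produce the same estimate after $N_k$ sweeps. For one of them, which we call $\zeta_k$, the error is at least $I(\chi_k)/2$.

The $\zeta_k$ converge in every norm $\|\cdot\|_t$ to an entire function $\zeta$. All later perturbations vanish at the first $N_k$ queries, and $|I(\zeta)-I(\zeta_k)|\le I(\chi_k)/4$. On $G_\zeta$, the error after $N_k$ sweeps is therefore at least $I(\chi_k)/4$ for every $k$. With (11), this proves (b). ∎
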